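\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ri}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\diam}{\operatorname{diam}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Restricted Additive Schwarz with impedance transmission conditions is a wavenumber-robust Helmholtz preconditioner on generously overlapping 2-d checkerboards}
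\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Optimised Restricted Additive Schwarz (ORAS) method is a standard one-level parallel preconditioner for the Helmholtz equation. Its existing convergence theory concerns decompositions into strips and is conditional on bounds for impedance-to-impedance maps. We analyse ORAS in the presence of cross points, with no absorption and no hypothesis on these maps. The setting is the interior impedance problem on a rectangle $\Omega\subset\mathbb{R}^2$, covered by a checkerboard with at most $N$ subdomains in each direction. The overlap is uniform, comparable to the subdomain size, no wider than the unshared part of a subdomain, and larger than a fixed number of wavelengths. The partition of unity is $C^{1,1}$, has zero normal derivative on $\partial\Omega$, and is monotone and symmetric around cross points. For finite elements of any fixed degree with $h^2k^3\diam\Omega$ small, we prove that the preconditioned operator has condition number $O(N)$ and that GMRES halves the residual every $O(N^\gamma)$ iterations. The exponent $\gamma$ and the implied constants are independent of the wavenumber $k$, the mesh size $h$, and $N$. A version in terms of the discrete stability constant holds for slowly varying wave speed. The proof rests on a G{\aa}rding inequality for the preconditioner, which we derive from an energy estimate for a transport model.
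\end{abstract}

\section{Introduction}

Finite-element discretisations of the high-frequency Helmholtz equation lead to large, indefinite, non-Hermitian linear systems. These are often solved in parallel by a Krylov method preconditioned with Optimised Restricted Additive Schwarz (ORAS) \cite{SGT}. This preconditioner solves an impedance problem on each of a set of overlapping subdomains and glues the results with a partition of unity. It is also a building block of two-level methods, whose coarse problems are themselves large Helmholtz systems (see the discussion in \cite{CGSY,XYGGZ}).

Computations indicate that, with generous overlap, the number of iterations is governed by the number of subdomains and not by the frequency \cite{GGS21,GGGLS,GGS}. The usual route to a GMRES bound does not explain this, since the field of values of the preconditioned matrix can contain the origin \cite{GGS21}. The alternative route of \cite{GGGLS,GGS} is to show that a power of the error propagation operator is a contraction, and it has been carried out, conditionally, for strips. Large computations use decompositions with cross points. For these, to our knowledge, even the invertibility of the preconditioner has not been proved.

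In this paper we prove frequency-independent iteration bounds for ORAS on 2-d checkerboards with generous overlap. The number of subdomains is arbitrary, and each may be as small as a (sufficiently large) fixed number of wavelengths.

\subsection{The boundary-value problem and its finite-element approximation}

Let $\Omega=(0,L_1)\times(0,L_2)$ and consider
\begin{equation}\label{eq:helm}
\Delta u+\kappa^2u=-f\quad\text{in }\Omega,\qquad \partial_nu-\ri\kappa u=g\quad\text{on }\partial\Omega .
\end{equation}
Here $\kappa$ is real and Lipschitz, with $0<k\le\kappa\le\Lambda k$ for a fixed constant $\Lambda$. The main case is $\kappa\equiv k$. For a rectangle $Q\subset\Omega$ put
\[
a_Q(u,v):=\int_Q\big(\nabla u\cdot\nabla\overline v-\kappa^2u\overline v\big)-\ri\int_{\partial Q}\kappa u\overline v,
\qquad \|v\|_{1,k,Q}^2:=\|\nabla v\|_Q^2+k^2\|v\|_Q^2 .
\]
We write $\|\cdot\|_X$ for the norm of $L^2(X)$ and $(\cdot,\cdot)$ for the $L^2$ inner product, which is linear in its first argument. Domains are omitted when they are clear.

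Let $V_h\subset H^1(\Omega)$ be the Lagrange space of degree $p$ on a conforming shape-regular triangulation of diameter $h$, and let $\Pi_h$ be nodal interpolation. We identify $V_h$ with its dual through $(\cdot,\cdot)$. The Galerkin equations for \eqref{eq:helm} then read $\cA_hu_h=f_h$, where $(\cA_hu_h,v_h)=a_\Omega(u_h,v_h)$. Operator norms on $V_h$ are $L^2$ norms. The constants $c,C>0$, and those hidden in $\lesssim$, $\sim$ and $O(\cdot)$, depend only on $\Lambda$, $p$ and the shape-regularity constant.

\subsection{Related previous work}

Without overlap, convergence of the Schwarz method with impedance conditions follows from the energy argument of Despr\'es \cite{BD}. Cross points were treated in that setting in \cite{CP}, using a non-local exchange operator. With overlap and a partition of unity, the error propagation operator was expressed in terms of impedance-to-impedance maps in \cite{GGGLS}, and this gave sufficient conditions for power contractivity on strips. Gong, Graham and Spence \cite{GGS} proved that, on strips and for fixed $k$, ORAS inherits this property as $h\to0$. Their paper is our starting point. A Maxwell analogue is given in \cite{CGSY}. In all three papers, convergence on checkerboards is observed numerically and is not proved. High-frequency bounds on the impedance-to-impedance maps were obtained in \cite{LS} for a model with outgoing conditions on the outer boundary. They give $k$-independent power contractivity for two subdomains with large enough overlap.

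There are $k$-explicit results for other methods. The symmetrised variant SORAS is analysed in \cite{GSZ,GGS21} for problems with absorption. With perfectly matched layers in place of impedance conditions, \cite{PML} proves very strong bounds at the PDE level for a fixed Cartesian decomposition as $k\to\infty$. When the number of subdomains grows with $k$, the analysis of that method in \cite{XYGGZ} assumes uniform contractivity. For two-level methods see \cite{GST} and its references; there the waves are propagated by the coarse space.

We take from \cite{LS,PML} the idea of studying a Schwarz method along geometric-optics rays, and from \cite{BD} the idea of balancing incoming and outgoing energy at interfaces. Our treatment of the finite-element commutator follows \cite{GSZ}. Classical tools are credited where they are used.

\subsection{The main results}

The results require Assumptions \ref{ass:geom}--\ref{ass:res}: a checkerboard with generous uniform overlap $\delta$, a $C^{1,1}$ partition of unity that is monotone and symmetric around cross points and has zero normal derivative on $\partial\Omega$, $k\delta$ sufficiently large, $\delta^2\|\nabla\kappa\|_\infty$ sufficiently small, and accurately discretised local problems. Let $\cB_h^{-1}$ be the ORAS preconditioner and let $\cK_h=I-\cA_h\cB_h^{-1}$.

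\begin{itemize}
\item Theorem \ref{thm:garding} is the G{\aa}rding inequality
\[
k\delta^{-1}\Im(\cB_h^{-1}f,\cK_hf)\ \ge\ c\|f\|^2-C\|f-z\cK_hf\|^2,\qquad 0\le z\le1 .
\]
It asserts positivity only on approximate null vectors of $I-z\cK_h$. Its constants do not depend on the number of subdomains.

\item Theorem \ref{thm:main}, the main result, applies when $\cA_h$ is invertible. With $\cN=2+k\delta^{-1}\|\cA_h^{-1}\|$, it shows that $\cA_h\cB_h^{-1}$ has condition number $O(\cN)$, and that right-preconditioned GMRES halves the residual every $O(\cN^\gamma)$ iterations. Conjugate gradients on the normal equations (CGNR) needs $O(\cN)$ iterations for a fixed tolerance.

\item Corollary \ref{cor:main} treats $\kappa\equiv k$ with $h^2k^3\diam\Omega$ small. Then $\cN\lesssim N$, where $N$ is the largest number of subdomains in a coordinate direction. All the bounds are thus independent of $k$ and $h$.
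\end{itemize}

We do not prove that the stationary ORAS iteration converges. We also do not compute $\gamma$ or the threshold for $k\delta$.

\medskip\noindent{\bf Organisation of the paper.}
\S\ref{sec:oras} defines the method. \S\ref{sec:conv} deduces the main result from the G{\aa}rding inequality. That inequality is proved for a transport model in \S\ref{sec:transport}, which is where the cross points are dealt with. It is transferred to the PDE in \S\ref{sec:pde} and to the finite-element problem in \S\ref{sec:fem}.

\subsection{Wellposedness on rectangles}

The next lemma is standard \cite{Me,CF,FW}. We include the proof because we need uniformity in the aspect ratio, and because \eqref{eq:rellich} is used again later.

\begin{lemma}\label{lem:rect}
Let $\kappa\equiv k$, let $Q$ have side lengths $l_1,l_2\ge1/k$, and put $L=\max\{l_1,l_2\}$. Let $f\in L^2(Q)$ and let $w$ solve $a_Q(w,v)=(f,v)$ for all $v\in H^1(Q)$. Then
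\[
\|w\|_{1,k}+k^{-1}|w|_{H^2}\lesssim L\|f\|,\qquad \|\nabla w\|^2_{\partial Q}+k^2\|w\|^2_{\partial Q}\lesssim L\|f\|^2 .
\]
If the mesh resolves $Q$ and $h^2k^3L$ is sufficiently small, then the Galerkin approximation $w_h$ exists and is unique, and $\|w-w_h\|_{1,k}\lesssim(hk+h^2k^3L)L\|f\|$.
\end{lemma}

\begin{proof}
Centre $Q$ at the origin. The function $w\exp(-\ri k\sum_\nu x_\nu^2/l_\nu)$ satisfies a homogeneous Neumann condition. Expanding it in a cosine series gives $w\in H^2(Q)$ and $|w|_{H^2}\lesssim\|f\|+k\|w\|_{1,k}$. For a smooth real field $Z=(Z_1(x_1),Z_2(x_2))$, integration by parts gives the Rellich identity
\begin{equation}\label{eq:rellich}
\begin{split}
\Re\big(f,\,2Z\cdot\nabla w+w\operatorname{div}Z\big)={}&2\sum_\nu\int_QZ_\nu'|\partial_\nu w|^2+\Re\big(\nabla w,\,w\nabla\operatorname{div}Z\big)\\
&+\int_{\partial Q}\Big((Z\cdot n)\big(|\nabla w|^2-k^2|w|^2\big)-2\Re\big(\ri kw\,Z\cdot\nabla\overline w\big)\Big).
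\end{split}
\end{equation}
Take $Z_\nu=Lx_\nu/l_\nu$, so that $Z\cdot n=L/2$, $|Z|\le L$, $Z'_\nu\ge1$ and $\operatorname{div}Z\le2kL$. Testing the equation with $w$ gives $k\|w\|^2_{\partial Q}\le\|f\|\|w\|$ and $k^2\|w\|^2\le\|\nabla w\|^2+\|f\|\|w\|$. Hence $\|w\|_{1,k}^2+L\|\nabla w\|_{\partial Q}^2\lesssim L\|f\|\|w\|_{1,k}$, and the first assertion follows.

Let $P$ be the Galerkin projection for the coercive form $a_Q+2k^2(\cdot,\cdot)$. The $H^2$ argument applies to this form too, so C\'ea's lemma and duality give $\|w-Pw\|_{1,k}+h^{-1}\|w-Pw\|\lesssim hkL\|f\|$. Now $Pw$ is a Galerkin solution for $a_Q$ with data $f+2k^2(w-Pw)$. The map from $f$ to these data is $I+O(h^2k^3L)$ on $L^2(Q)$. Inverting it by a Neumann series proves the second assertion.
\end{proof}

\section{ORAS on a checkerboard}\label{sec:oras}

\subsection{The domain decomposition}

\begin{assumption}[Checkerboard]\label{ass:geom}
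For $\nu=1,2$, the interval $(0,L_\nu)$ is a union of $N_\nu\ge2$ open intervals, each of length at most $\Lambda\delta$. Consecutive intervals overlap in an interval of length $\delta$, and the part of each interval that belongs to no other has length at least $\delta$. The subdomains $\Omega_j$ are the $N_1N_2$ products of these intervals, and the mesh resolves them.
\end{assumption}

Put $N=\max\{N_1,N_2\}$ and $\Gamma_j=\partial\Omega_j\setminus\partial\Omega$, and write $a_j=a_{\Omega_j}$. The assumption holds for a grid of squares of side $H$, each extended within $\Omega$ by $\theta H$, for any fixed $\theta\in(0,1/4]$. The fourth experiment of \cite{GGS} has $\theta=1/4$ and $H\sim k^{-0.4}$. We call a non-empty intersection of four subdomains a \emph{cross square}.

\begin{assumption}[Partition of unity]\label{ass:pou}
The functions $\chi_j\in C^{1,1}(\overline\Omega)$ are non-negative, sum to one, and satisfy
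\[
\chi_j=0\text{ in }\Omega\setminus\Omega_j,\qquad\partial_n\chi_j=0\text{ on }\partial\Omega,\qquad \delta|\nabla\chi_j|+\delta^2|\nabla^2\chi_j|\le\Lambda .
\]
There is a non-decreasing $\vartheta:[0,1]\to[0,1]$, with $\vartheta(t)+\vartheta(1-t)=1$, such that the following holds. If an open side of a cross square lies in $\Omega_j$, then $\chi_j=\vartheta(t)$ at the point of that side at distance $t\delta$ from its endpoint on $\Gamma_j$.
\end{assumption}

Tensor products of one-dimensional partitions of unity with transition profile $\vartheta(t)=3t^2-2t^3$ are an example.

\subsection{Definition of the preconditioner}

Let $V_{h,j}$ be the restriction of $V_h$ to $\Omega_j$. Let $\cR_{h,j}^\top:V_{h,j}\to V_h$ be the extension that assigns the value zero to every node outside $\overline{\Omega_j}$. For $f\in L^2(\Omega)$, define $w_j=w_j(f)\in H^1(\Omega_j)$ and $w_{h,j}=w_{h,j}(f)\in V_{h,j}$ by
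\[
a_j(w_j,v)=(f,v)_{\Omega_j}\quad(v\in H^1(\Omega_j)),\qquad
a_j(w_{h,j},v_h)=(f,\cR_{h,j}^\top v_h)_\Omega\quad(v_h\in V_{h,j}).
\]
The ORAS preconditioner, as defined in \cite[\S2.1]{GGS}, and its residual propagation operator are
\[
\cB_h^{-1}f:=\sum_j\Pi_h(\chi_jw_{h,j}),\qquad \cK_hf:=f-\cA_h\cB_h^{-1}f\qquad(f\in V_h).
\]
Their counterparts at the PDE level are
\[
\cB^{-1}f:=\sum_j\chi_jw_j,\qquad \cK f:=f+(\Delta+\kappa^2)\cB^{-1}f=\sum_j\big(2\nabla\chi_j\cdot\nabla w_j+w_j\Delta\chi_j\big).
\]

\begin{assumption}[Resolution, with parameter $\eta\in(0,1)$]\label{ass:res}
\
\begin{enumerate}
\item[(i)] $k\delta\ge1/\eta$ and $\delta^2\|\nabla\kappa\|_\infty\le\eta$.
\item[(ii)] $hk\le\eta$. For every $j$ and $f$, the Galerkin approximation of $w_j(f)$ in $V_{h,j}$ exists and is unique, and its error in $\|\cdot\|_{1,k,\Omega_j}$ is at most $\eta\delta\|f\|_{\Omega_j}$.
\end{enumerate}
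\end{assumption}

If $\kappa\equiv k$ and (i) holds, then Lemma \ref{lem:rect} gives (ii) once $h^2k^3\delta$ is small enough. If $\kappa/k$ is a fixed non-constant function, then (i) allows $k^{-1}\ll\delta\ll k^{-1/2}$.

In all proofs we rescale lengths so that $\delta=1$. We then put
\[
[f]^2:=\sum_j\|w_j(f)\|^2_{1,k,\Omega_j},
\]
and we write $\|\cdot\|_*$ for the norm dual to $\|\cdot\|_{1,k,\Omega_j}$.

\begin{lemma}[Local stability]\label{lem:local}
Let $\delta=1$ and let the assumptions above hold with $\eta$ sufficiently small. Then $a_j(w,\cdot)=\lambda$ is uniquely solvable, both in $H^1(\Omega_j)$ and in $V_{h,j}$, and $\|w\|_{1,k}\lesssim k\|\lambda\|_*$. If $w'$ is the $H^1$ solution with $\kappa$ replaced by a constant $k'\in[k,\Lambda k]$, then $\|w-w'\|_{1,k}\lesssim\|\kappa-k'\|_{L^\infty(\Omega_j)}\|w\|_{1,k}$. Moreover,
\begin{equation}\label{eq:bounded}
\|\cK f\|+\|\cB^{-1}f\|_{1,k}\lesssim[f]\lesssim\|f\| .
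\end{equation}
Assumption \ref{ass:res}(ii) is needed only for the statement about $V_{h,j}$.
\end{lemma}

\begin{proof}
Let $w_0$ solve the coercive problem $a_j(w_0,\cdot)+2k^2\Lambda^2(w_0,\cdot)=\lambda$. Then $w-w_0$ has $L^2$ data $2k^2\Lambda^2w_0$, of norm $\lesssim k\|\lambda\|_*$. For constant $\kappa$, the bound in $H^1$ therefore follows from Lemma \ref{lem:rect}. By the trace inequality $k\|v\|^2_{\partial\Omega_j}\lesssim\|v\|_{1,k}^2$, replacing $\kappa$ by $k'$ changes $a_j$ by a form of norm $\lesssim k^{-1}\|\kappa-k'\|_{L^\infty(\Omega_j)}$. This gives the bound on $w-w'$. Taking for $k'$ a value of $\kappa$ in $\Omega_j$, it also gives solvability and stability for variable $\kappa$, and hence \eqref{eq:bounded}. By Assumption \ref{ass:res}(ii), Galerkin solutions with $L^2$ data obey the same bound, so the first step applies in $V_{h,j}$ as well.
\end{proof}

\section{Convergence theory for checkerboard decompositions}\label{sec:conv}

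The following theorem is proved in \S\S\ref{sec:transport}--\ref{sec:fem}.

\begin{theorem}[G{\aa}rding inequality]\label{thm:garding}
There is an $\eta>0$, depending only on $\Lambda$, $p$ and shape-regularity, such that under Assumptions \ref{ass:geom}--\ref{ass:res} we have $\|\cK_h\|+k\delta^{-1}\|\cB_h^{-1}\|\lesssim1$ and
\begin{equation}\label{eq:garding}
k\delta^{-1}\Im(\cB_h^{-1}f,\cK_hf)\ \ge\ c\|f\|^2-C\|f-z\cK_hf\|^2\qquad\text{for all }f\in V_h,\ z\in[0,1].
\end{equation}
\end{theorem}

We apply Krylov methods, in the $L^2$ inner product, to the system $\cA_h\cB_h^{-1}y=f_h$, with $u_h=\cB_h^{-1}y$. Their residuals are then the residuals of the original system.

\begin{theorem}[Main result]\label{thm:main}
Let Assumptions \ref{ass:geom}--\ref{ass:res} hold with $\eta$ as in Theorem \ref{thm:garding}. Suppose that $\cA_h$ is invertible, and put $\cN:=2+k\delta^{-1}\|\cA_h^{-1}\|$. Then the following hold.
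\begin{enumerate}
\item[(i)] The preconditioner is invertible, $\|\cA_h\cB_h^{-1}\|\lesssim1$, and $\|(\cA_h\cB_h^{-1})^{-1}\|\sim\cN$.
\item[(ii)] $\|(I-z\cK_h)^{-1}\|\lesssim(1-z+\cN^{-1})^{-1}$ for all $z\in[0,1]$.
\item[(iii)] Any $\lceil C\cN^\gamma\rceil$ consecutive GMRES iterations reduce the residual norm by a factor of at least two. Here $\gamma$ depends only on $\Lambda$, $p$ and shape-regularity.
\item[(iv)] CGNR reduces the residual norm by a factor $\varepsilon\in(0,1)$ within $C\cN\log(2/\varepsilon)$ iterations.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\delta=1$, $f\in V_h$, $v_h=\cB_h^{-1}f$ and $r=f-z\cK_hf$. Then $\cA_hv_h=r-(1-z)\cK_hf$.

(i) For $z=1$ we have $k\|v_h\|\le\cN\|r\|$. So \eqref{eq:garding} gives $\|f\|^2\lesssim\cN\|r\|\|f\|+\|r\|^2$, that is, $\|f\|\lesssim\cN\|r\|$. The matching lower bound follows from $\cA_h^{-1}=\cB_h^{-1}(\cA_h\cB_h^{-1})^{-1}$ and the bounds on $\|\cB_h^{-1}\|$ and $\|\cK_h\|$.

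(ii) The impedance condition gives $\Im(v_h,\cA_hv_h)=\int_{\partial\Omega}\kappa|v_h|^2\ge0$. Therefore
\[
(1-z)\,k\Im(v_h,\cK_hf)\le k\Im(v_h,r)\lesssim\|f\|\|r\|,
\]
and \eqref{eq:garding} gives $\|f\|\lesssim(1-z)^{-1}\|r\|$. This proves (ii) when $1-z\ge c/\cN$. For the remaining $z$, use (i) and a Neumann series.

(iii) We sum the Neumann series of $\cK_h$ after a change of variable, as in the Euler methods of \cite{NV}. Put $b=1+1/\cN$. By (ii) there is a constant $c_0>0$ such that $\|(I-z\cK_h)^{-1}\|\lesssim\cN$ whenever $z\in\mathbb C$ satisfies $|z-t|\le c_0(b-t)$ for some $t\in[0,1]$. Choose $\alpha\in(0,1)$ with $e^{2\alpha}-1\le c_0$, and set
\[
\Psi(\zeta)=b\big(1-(1-\zeta)^\alpha\big),\qquad\epsilon=(\cN+1)^{-1/\alpha}.
\]
Then $\Psi(0)=0$ and $\Psi(1-\epsilon)=1$. If $|\zeta|\le1-\epsilon/2$, we can write $1-\zeta=se^\theta$ with $s\in[\epsilon,1]$, $\theta\in\mathbb C$ and $|\theta|\le2$. With $t=b(1-s^\alpha)\in[0,1]$, this gives
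\[
|\Psi(\zeta)-t|=(b-t)|e^{\alpha\theta}-1|\le c_0(b-t).
\]
Hence $(I-\Psi(\zeta)\cK_h)^{-1}=\sum_m\zeta^mQ_m$ on this disc, and $\|Q_m\|\lesssim\cN(1-\epsilon/2)^{-m}$ by Cauchy's estimates. Since $\Psi(0)=0$, each $Q_m$ is a polynomial in $\cK_h$ of degree at most $m$. Evaluating at $\zeta=1-\epsilon$, we obtain
\begin{equation}\label{eq:poly}
\Big\|I-\cA_h\cB_h^{-1}\sum_{m<n}(1-\epsilon)^mQ_m\Big\|\lesssim\cN\epsilon^{-1}e^{-n\epsilon/2}.
\end{equation}
The operator on the left is a polynomial in $\cA_h\cB_h^{-1}$ of degree at most $n$ with constant term one. Its norm is at most $1/2$ for $n\ge C\cN^\gamma$, where $\gamma=1+1/\alpha$. The claim follows because GMRES minimises the residual.

(iv) This follows from (i) and the standard conjugate-gradient estimate.
\end{proof}

\begin{corollary}[Independence of $k$ and $h$]\label{cor:main}
Let $\kappa\equiv k$ and let Assumptions \ref{ass:geom} and \ref{ass:pou} hold. There are constants $C,c>0$ such that, if
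\[
k\delta\ge C\qquad\text{and}\qquad h^2k^3\diam\Omega\le c,
\]
then Theorem \ref{thm:main} applies with $\cN\lesssim N$. Thus $\cA_h\cB_h^{-1}$ has condition number $O(N)$. A relative residual $\varepsilon$ is reached in $O(N^\gamma\log(2/\varepsilon))$ GMRES iterations, or in $O(N\log(2/\varepsilon))$ CGNR iterations.
\end{corollary}

\begin{proof}
Lemma \ref{lem:rect} on $\Omega_j$ gives Assumption \ref{ass:res}(ii). On $\Omega$ it gives $k\|\cA_h^{-1}\|\lesssim\diam\Omega\lesssim N\delta$.
\end{proof}

\begin{remark}[Euclidean norms]
On quasi-uniform meshes, the Euclidean norm of the residual vector in the nodal basis is $\sim h\|r\|$. So (i) and \eqref{eq:poly}, and with them the iteration bounds, also hold for the usual Euclidean algorithms.
\end{remark}

\begin{remark}[Sharpness]
If $\Omega$ is a square of side $L$, then $\cN\sim N$ in Corollary \ref{cor:main}, so the bound on the inverse cannot be improved. Indeed, let $w=e^{\ri kx_1}\theta(x/L)$ for a fixed non-zero bump function $\theta$. Then $\|(\Delta+k^2)w\|\lesssim kL^{-1}\|w\|$, and $\|w_h\|\ge\|w\|/2$ by Lemma \ref{lem:rect}. For $p>1$ we do not expect the mesh condition in the corollary to be sharp; Theorem \ref{thm:main} can be combined with any better finite-element estimate.
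\end{remark}

\section{A transport model for ORAS}\label{sec:transport}

From now on $\delta=1$. We call a line containing a side of a subdomain an \emph{interface}.

\subsection{The model and its G{\aa}rding inequality}

Fix $c_1\ge c_2>0$ with $c_1^2+c_2^2=1$. The set of directions $\Theta=\{(\pm c_1,\pm c_2)\}$ is invariant under reflection in the interfaces. To each interface and each $\omega\in\Theta$ attach a coefficient $r\in\mathbb C$, with $|r|=R_1$ on vertical interfaces and $|r|=R_2$ on horizontal ones. We assume that
\begin{equation}\label{eq:adm}
R_1^2\le\tfrac1{32},\qquad\tfrac16\le R_2\le1,\qquad \Upsilon:=0.4R_2^2+4R_1^2(1.6+2.4R_2)^2\le\tfrac58 .
\end{equation}
The reflection coefficients of the impedance condition satisfy these bounds.

\begin{lemma}\label{lem:adm}
If $R_\nu=(1-c_\nu)/(1+c_\nu)$, where $c_2=0$ is also allowed, then $R_1^2\le0.03$, $R_2\ge0.17$ and $\Upsilon\le0.59$.
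\end{lemma}

\begin{proof}
Put $t=c_2/(1+c_1)\in[0,\sqrt2-1]$. Then $R_1=t^2$ and $R_2=(1-t)^2/(1+t)^2$, and $R_1R_2$ increases with $t$. With $R_*=3-2\sqrt2\in(0.17,0.172)$, it follows that $R_1\le R_*\le R_2$ and $R_1R_2\le R_*^2<0.03$. If $R_2\le1/2$, then $\Upsilon\le0.1+4(0.2752+0.072)^2<0.59$. If $R_2\ge1/2$, then $c_2\le1/3$, so $R_1\le R_*^2$ and $\Upsilon\le0.4+4(0.12)^2<0.59$.
\end{proof}

For $F\in L^2(\Omega\times\Theta)$, let $W_j=\cS_jF$ solve
\begin{equation}\label{eq:transport}
\omega\cdot\nabla W_j=F\ \text{ in }\Omega_j\times\Theta,\qquad W_j(x,\omega)=r\,W_j(x,\omega')\ \text{ for }x\in\partial\Omega_j,\ \omega\cdot n<0,
\end{equation}
where $\omega'$ is the mirror image of $\omega$. Explicitly,
\begin{equation}\label{eq:billiard}
\cS_jF(x,\omega)=\int_0^\infty r_t\,F(x_t,\omega_t)\,dt,\qquad|r_t|\lesssim e^{-ct}.
\end{equation}
Here $(x_t,\omega_t)$ is the backward billiard trajectory in $\Omega_j$, and $r_t$ is the product of the coefficients met up to time $t$. The bound on $r_t$ holds because a vertical side is met in every time interval of length $\sqrt2\Lambda$. Since the billiard flow preserves measure, $\|\cS_j\|\lesssim1$, and $W_j$ has $L^2$ traces on horizontal and vertical segments.

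Let $\bW(x,\omega)$ be the vector of those $W_j(x,\omega)$ for which $x\in\Omega_j$. The models of $\cB^{-1}f$ and $\cK f$ are
\begin{equation}\label{eq:WJ}
W:=\sum_j\chi_jW_j,\qquad J:=-\sum_j(\omega\cdot\nabla\chi_j)W_j .
\end{equation}

\begin{theorem}\label{thm:transport}
Under Assumptions \ref{ass:geom} and \ref{ass:pou} and \eqref{eq:adm},
\[
\Re(J,W)\ \ge\ c\|\bW\|^2-C\|F-zJ\|^2\qquad\text{for all }F\in L^2(\Omega\times\Theta),\ z\in[0,1].
\]
The constants do not depend on $\Theta$ or on the coefficients $r$.
\end{theorem}

The rest of this section proves Theorem \ref{thm:transport}. By continuity we may assume that $z<1$. Put $D=1-z^2$ and $\mu=z/(1+z)\le1/2$.

\subsection{Ray amplitudes and their energy}

Given $\bW$, define
\[
m=-W,\qquad u=m/(1-z),\qquad u_j=zu-W_j,\qquad\Phi=2(1+z)\Re(J\overline W).
\]
Then $u=\sum_j\chi_ju_j$. Suppose that $\bW$ solves the homogeneous system
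\begin{equation}\label{eq:hom}
\omega\cdot\nabla W_j=zJ .
\end{equation}
Then $\omega\cdot\nabla W=(z-1)J$, and so
\begin{equation}\label{eq:ray}
\omega\cdot\nabla u_j=0,\qquad\omega\cdot\nabla\big(D|u|^2\big)=-\Phi .
\end{equation}
Thus a ray carries one constant amplitude $u_j$ for each subdomain that it is in. Since $\chi_j=0$ on $\Gamma_j$, the mean $u$ is continuous along a ray across interior interfaces.

The vertical interfaces cut $\Omega$ into slabs. A \emph{core slab} meets one column of subdomains. An \emph{overlap slab} meets two columns and has width one. A point lies in one or two subdomains of any column that covers it, and we assign to their amplitudes the energy $q(U)=D|U|^2$ or
\begin{equation}\label{eq:q}
\begin{split}
q(U_0,U_1)&=|U_0|^2+|U_1|^2-2z\Re(U_0\overline{U_1})\\
&=D|U_0|^2+|U_1-zU_0|^2=D|U_1|^2+|U_0-zU_1|^2,
\end{split}
\end{equation}
respectively. On the closure of a core slab put $\sigma=q-D|u|^2$, with $q$ evaluated on the column of that slab. This defines $\sigma$ on the vertical sides of every slab.

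Where there is one amplitude, $\sigma=0$. Where there are two, write $u=\phi U_0+(1-\phi)U_1$, where $\phi$ is the weight of the first, and put $d=U_1-U_0$. Expanding gives
\begin{equation}\label{eq:sigma}
\sigma=|m+(2\phi-1)d|^2+2(1+z)\phi(1-\phi)|d|^2 .
\end{equation}
So $\sigma$ is a non-negative quadratic form in $\bW$, with coefficients bounded uniformly in $z$. Put $S=\sigma^{1/2}$, $s_0=(1-\phi)(d-m)$ and $s_1=\phi(d+m)$. Then
\begin{equation}\label{eq:s}
\begin{gathered}
U_1-u=\phi d=s_1-\phi m,\qquad u-U_0=s_0+(1-\phi)m,\\
|s_0|^2+|s_1|^2\le S^2,\qquad z\phi(1-\phi)|d|\le S/4 .
\end{gathered}
\end{equation}
The first inequality holds because $s_1-s_0=m+(2\phi-1)d$ and $\Re(s_0\overline{s_1})\le\phi(1-\phi)|d|^2$. The second follows from the last term in \eqref{eq:sigma}.

We also use the following identities. Given $u$ and $a\in\mathbb C$, put $e=z(zu+a)-u$. Then
\begin{equation}\label{eq:e}
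\begin{gathered}
D|zu+a|^2=D|u|^2+|a|^2-|e|^2,\qquad m=\frac{za-e}{1+z},\qquad z(a-m)=\mu(a+e),\\
\text{and hence}\quad|e+\theta m|\le|e|+\tfrac12|a|\quad\text{for }0\le\theta\le1 .
\end{gathered}
\end{equation}

\subsection{Energy estimates on a slab}

A \emph{passage} is a slab together with a choice of the sign of $\omega_1$. It has an inflow side and an outflow side. We write $\int_\inn$ and $\int_\out$ for integrals over these sides with respect to $c_1\,dx_2$, and $\iint$ for the integral over the slab, all summed over the two directions of the passage.

In a passage through an overlap slab, rays enter a \emph{new} column at the inflow side and leave an \emph{old} column at the outflow side. Let $-a$ be the vector of the $W_j$ of the new column on the inflow side. Let $b$ be the vector of the $W_j$ of the old column on the outflow side. Each has one or two components.

\begin{lemma}\label{lem:slab}
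Let $\bW$ solve \eqref{eq:hom} in a passage, and satisfy the reflection conditions in \eqref{eq:transport} on horizontal sides. For a core slab,
\begin{equation}\label{eq:core}
\int_\out\sigma-\int_\inn\sigma\le\iint\Phi .
\end{equation}
For an overlap slab,
\begin{equation}\label{eq:overlap}
\int_\out\big(\sigma+4R_1^2|b|^2\big)-\int_\inn\big(\sigma+4|a|^2\big)+c\int_\inn|\bW|^2\le\iint\Phi .
\end{equation}
\end{lemma}

\begin{proof}
At a point of an interior horizontal interface, two rays of the passage meet. One leaves a row of subdomains, and its mirror image enters that row. This pairing preserves the measure $c_1\,dx_2$. It is therefore enough to argue for single rays and for such pairs, and then integrate.

\medskip\noindent\emph{Core slabs.} Between interfaces, $\omega\cdot\nabla\sigma=\Phi$ by \eqref{eq:ray}. At the top and bottom of $\Omega$, $\sigma=0$. At an interior interface, let the leaving ray carry $(U_0,U_1)$ and drop $U_0$, and let the entering ray carry $U'$. The latter acquires the amplitude $zU'-r(zU_1-U_0)$. By \eqref{eq:q}, the total $q$ of the pair decreases by $(1-R_2^2)|zU_1-U_0|^2\ge0$. The total $\sigma$ decreases by the same amount, which proves \eqref{eq:core}.

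\medskip\noindent\emph{Overlap slabs.} For a ray put
\[
\Xi=\sigma_\out-\sigma_\inn+4R_1^2|b|^2-4|a|^2-\int\Phi\,dt .
\]
If the ray does not meet $\partial\Omega$, then $\Xi=q_\out-q_\inn+4R_1^2|b|^2-4|a|^2$ by \eqref{eq:ray}. We must bound $\Xi$, or its sum over a pair, by $-c|\bW|^2$ at the inflow.

Below, $u,m,d,\phi,S,s_0,s_1$ are values at the inflow. Amplitudes in the old and new columns are denoted by $U$ and $V$. By \eqref{eq:s}, $|\bW|\lesssim|m|+S+|a|$ at the inflow, and \eqref{eq:e} bounds $|m|$. The slope of a ray is at most one, and horizontal interfaces are at least a distance one apart. So almost every ray meets at most one of them, and there are three cases.

\medskip\noindent\emph{Case 1: the ray lies in exactly one row throughout.} It may be reflected once at $\partial\Omega$, which multiplies both amplitudes by $r$. If it is not, put $r=1$ and choose any point of the ray as the reflection point. Let $\chi$ be the weight of the new column at that point. Initially $U=u$ and $V=zu+a$. With $e$ as in \eqref{eq:e}, we have $|b|=|r||e|$. By \eqref{eq:ray} and convexity,
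\[
\int\Phi\,dt=|r|^2D\big(|U|^2-|V|^2\big)+(1-|r|^2)D\big(|U|^2-|(1-\chi)U+\chi V|^2\big)\ge\lambda\big(|e|^2-|a|^2\big),
\]
where $\lambda=|r|^2+(1-|r|^2)\chi\in[|r|^2,1]$. Since $4R_1^2\le1/8$, we get $\Xi\le-\frac78|r|^2|e|^2-3|a|^2$. This suffices because $|r|\ge1/6$.

\medskip\noindent\emph{Case 2: the ray lies in two rows throughout.} Here $V_i=zu+a_i$ for $i=0,1$. Put $A=(a_0+a_1)/2$, $A'=(a_1-a_0)/2$ and $e=z(zu+A)-u$. We have
\[
q_\out=2(1-z)|zu+A|^2+2(1+z)|A'|^2,\qquad 2(1-z)=D+(1-z)^2 .
\]
Also $(1-z)(zu+A)=(A-ze)/(1+z)$, whose squared modulus is at most $|A|^2+\frac12|e|^2$. Since $|a|^2=2|A|^2+2|A'|^2$, \eqref{eq:e} gives
\[
q_\out-q_\inn-4|a|^2\le-Z^2,\qquad Z^2:=\tfrac12|e|^2+2|a|^2+S^2 .
\]
At the outflow the mean is $zu+\tilde a$, where $\tilde a$ is a convex combination of $a_0$ and $a_1$. By \eqref{eq:s},
\[
b_0=e+(1-\phi)m+z(\tilde a-A)+s_0,\qquad b_1=e+\phi m+z(\tilde a-A)-s_1 .
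\]
Thus $|b_i|\le|e|+|A|+|A'|+|s_i|\le|e|+|a|+|s_i|$, and $|b|\le\sqrt2(|e|+|a|)+S\le\sqrt6\,Z$. Therefore $\Xi\le-Z^2/4$.

\medskip\noindent\emph{Case 3: a pair of rays meets on a horizontal side of a cross square.} The first ray starts in rows $0$ and $1$ and leaves row $0$. The second, whose quantities carry primes, starts in row $1$ only and enters row $0$. Let $t$ be the horizontal distance from the inflow side to the meeting point. Let $\chi$ be the weight of the new column at that point, and let $\psi$ be the weight of row $0$ at the outflow point of the second ray. Assumption \ref{ass:pou} gives
\begin{equation}\label{eq:weights}
\chi=\vartheta(t),\qquad\phi=\vartheta(tc_2/c_1)\le\chi,\qquad\psi=\vartheta\big((1-t)c_2/c_1\big)\le1-\chi .
\end{equation}

On the first ray, $V_i=zu+a_i$. Put $e=zV_1-u$. By \eqref{eq:s} and \eqref{eq:e},
\begin{equation}\label{eq:first}
q_\out-q_\inn=|a_1|^2-|e|^2-S^2,\qquad|b|=|e+\phi m-s_1|\le|e|+S+\tfrac12|a_1| .
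\end{equation}
At the meeting point the mean is $u_*=(1-\chi)U_1+\chi V_1$. The values of $W_j$ there, for the two subdomains being left, are
\begin{align*}
\beta_V&=zu_*-V_0=z(1-\chi)\phi d+\mu\chi(a_1+e)-a_0,\\
\beta_U&=zu_*-U_0=z(1-\chi)\phi d+s_0+\frac{z\chi+\phi}{1+z}\,e+\mu(\chi-\phi)a_1 .
\end{align*}
Since $1-\chi\le1-\phi$, \eqref{eq:s} gives
\begin{equation}\label{eq:beta}
|\beta_V|\le\tfrac14S+\tfrac\chi2(|e|+|a_1|)+|a_0|,\qquad|\beta_U|\le\tfrac54S+|e|+\tfrac12|a_1| .
\end{equation}

On the second ray, $U'=u'$ and $V'=zu'+a'$. Put $e'=zV'-U'$ and $y=z(V'-U')=\mu(a'+e')$. On entering row $0$, this ray acquires the amplitudes
\[
U''=zU'+\chi y-r\beta_U,\qquad V''=zU'+\chi y-r\beta_V .
\]
By \eqref{eq:q} and \eqref{eq:e},
\begin{equation}\label{eq:second}
q'_\out-q'_\inn=|a'|^2-|e'|^2+|Y|^2,\qquad Y:=zV'-V''=(1-\chi)y+r\beta_V .
\end{equation}
Its mean at the outflow is $V'+\psi(\chi y-a'-r\beta_V)$. So the components of its vector $b$ are
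\[
b'=e'+z\psi(\chi y-a'-r\beta_V),\qquad b''=(1-\chi)y+z\psi(\chi y-a'-r\beta_V)+r\beta_U .
\]
Substitute $y=\mu(a'+e')$, and use $\psi\le1-\chi$, which implies $\psi\chi\le1/4$. The coefficient of $a'$ in $b''$ lies between $\mu-z\ge-1/2$ and $\mu$. We obtain
\begin{equation}\label{eq:bprime}
|b'|\le\tfrac98|e'|+|a'|+R_2\psi|\beta_V|,\qquad|b''|\le\tfrac12|e'|+\tfrac12|a'|+R_2\big(\psi|\beta_V|+|\beta_U|\big).
\end{equation}
By \eqref{eq:beta},
\[
\psi|\beta_V|\le\tfrac18|e|+\tfrac14S+\tfrac18|a_1|+|a_0|,\qquad\psi|\beta_V|+|\beta_U|\le\tfrac98|e|+\tfrac32S+\tfrac58|a_1|+|a_0| .
\]

Now put
\[
X^2=|e|^2+|e'|^2+S^2,\qquad\alpha^2=|a_0|^2+|a_1|^2+|a'|^2,\qquad Z^2=X^2+3\alpha^2 .
\]
In \eqref{eq:first} and \eqref{eq:bprime}, treat separately the terms with and without the factor $R_2$. The Cauchy--Schwarz inequality gives
\[
|(b,b',b'')|\le\sqrt2X+\tfrac{\sqrt5}2\alpha+R_2(2X+2\alpha)\le(1.6+2.4R_2)Z .
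\]
Similarly, \eqref{eq:beta}, \eqref{eq:second} and $(1-\chi)^2+\chi^2\le1$ give
\[
|Y|^2\le\Big(\tfrac14+\tfrac1{16}R_2^2+\tfrac13\big(\tfrac14+R_2^2\big)\Big)Z^2\le\big(\tfrac13+0.4R_2^2\big)Z^2 .
\]
Adding \eqref{eq:first} and \eqref{eq:second}, and using \eqref{eq:adm}, we conclude that
\[
\Xi+\Xi'\le-Z^2+|Y|^2+4R_1^2|(b,b',b'')|^2\le\big(-\tfrac23+\Upsilon\big)Z^2\le-\tfrac1{24}Z^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:transport}}

Put $G=F-zJ$, so that $\omega\cdot\nabla W_j=zJ+G$. In a passage $P$, regard this as an evolution equation in $x_1$. Transport in $x_2$, with the horizontal reflections, generates a contraction semigroup on $L^2$. The coupling is bounded, since $|J|\lesssim|\bW|$. Also $c_1\ge1/\sqrt2$, and the slab has width at most $\Lambda$. The problem is therefore uniquely solvable for given inflow data, and Gronwall's inequality gives
\begin{equation}\label{eq:gronwall}
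\sup_{x_1}\|\bW(x_1,\cdot)\|\lesssim I_P+\|G\|_P,\qquad I_P^2:=\int_\inn|\bW|^2 .
\end{equation}
In this norm, $\bW$ differs by $O(\|G\|_P)$ from the solution of \eqref{eq:hom} with the same inflow data. All terms in Lemma \ref{lem:slab} are quadratic forms in $\bW$ with bounded coefficients. So \eqref{eq:core} and \eqref{eq:overlap} hold for $\bW$, with $C\|G\|_P(I_P+\|G\|_P)$ added on the right.

Sum these inequalities over all passages. The terms in $\sigma$ cancel on interior vertical interfaces. On the vertical sides of $\Omega$ they leave $(1-R_1^2)\int_\out\sigma\ge0$. The terms in $a$ and $b$ also cancel: by \eqref{eq:transport}, $|a|$ for one passage through an overlap slab equals $R_1|b|$ for the opposite passage. Hence
\[
c\sum_{P\text{ overlap}}I_P^2\le2(1+z)\Re(J,W)+C\sum_P\|G\|_P\big(I_P+\|G\|_P\big).
\]
The inflow of a core passage is part of the outflow of an overlap passage, unless it lies on $\partial\Omega$. In that case it is the reflection of the outflow of a core passage of the first kind. So \eqref{eq:gronwall} gives
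\[
\|\bW\|^2+\sum_PI_P^2\lesssim\sum_{P\text{ overlap}}I_P^2+\|G\|^2 ,
\]
and Young's inequality completes the proof.\qed

\section{The G{\aa}rding inequality at the PDE level}\label{sec:pde}

\begin{theorem}\label{thm:pde}
Let $\delta=1$, and let Assumptions \ref{ass:geom}, \ref{ass:pou} and \ref{ass:res}(i) hold with $\eta$ sufficiently small. Then
\[
k\Im(\cB^{-1}f,\cK f)\ \ge\ c\|f\|^2-C\|f-z\cK f\|^2\qquad\text{for all }f\in L^2(\Omega),\ z\in[0,1].
\]
\end{theorem}

Until \S\ref{sec:variable} we take $\kappa\equiv k\ge64$. Put $\ell=k^{-1/3}$. Let $d_j$ be the distance to $\Gamma_j$ in $\Omega_j$, extended by zero to $\Omega$.

\subsection{A windowed Fourier transform with reflections}

We modify the classical windowed Fourier transform so that it obeys the reflection law exactly. Fix a real $\varphi\in C_c^\infty(0,1)$ with $2\pi\int\varphi^2=1$. For $\xi>0$ put
\[
\varphi_\ell(t)=\ell^{-1/2}\varphi(t/\ell),\qquad E_\xi(t)=\varphi_\ell(t)e^{\ri\xi t},\qquad\varrho(\xi)=\frac{\xi-k}{\xi+k}.
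\]
On an interval $I=(\alpha,\beta)$ of length at least one, define for $x\in I$ and $\xi>0$
\begin{align*}
\cF_Iw(x,\xi)&=\int_I\big(E_\xi(x-y)+\varrho(\xi)E_\xi(x+y-2\alpha)\big)w(y)\,dy,\\
\cF_Iw(x,-\xi)&=\int_I\big(E_\xi(y-x)+\varrho(\xi)E_\xi(2\beta-x-y)\big)w(y)\,dy .
\end{align*}
Let $\cF_I^0$ be the same transform with $\varrho$ replaced by $-1$. On a rectangle $Q$, let $\cF_Q$ and $\cF_Q^0$ be the tensor products of these transforms. They map functions on $Q$ to functions on $Q\times\mathbb R^2$. We write $\cF^\bullet_Q$ for either one, and $\cF_j^\bullet=\cF^\bullet_{\Omega_j}$.

\begin{lemma}\label{lem:transform}
Let $Q$ be $\Omega$ or a subdomain.
\begin{enumerate}
\item[(i)] $\cF_Q^0$ is an isometry from $L^2(Q)$ into $L^2(Q\times\mathbb R^2)$.
\item[(ii)] $\int|\cF_Q^\bullet w(x,\xi)|^2d\xi\lesssim\ell^{-2}\int_{|y-x|_\infty\le\ell}|w|^2dy$. Also $\|(\partial_{x_\nu}-\ri\xi_\nu)^n\cF_Q^\bullet w\|\lesssim\ell^{-n}\|w\|$ for $n=0,1,2$.
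\item[(iii)] If $x$ lies on a side normal to the $\nu$th axis and $\xi$ points into $Q$, then $\cF_Qw(x,\xi)=\varrho(|\xi_\nu|)\cF_Qw(x,\xi')$, where $\xi'$ is the mirror image of $\xi$.
\item[(iv)] $\cF_\Omega^\bullet w=\cF_j^\bullet w$ where $d_j>\ell$. If $|\nabla\theta|\lesssim1$ on $\Omega$ and $\theta=0$ outside $\Omega_j$, then $\|\cF_\Omega^\bullet(\theta w)-\theta\cF_j^\bullet w\|\lesssim\ell\|w\|_{\Omega_j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) It suffices to treat an interval. Let $\tilde w$ be the $2|I|$-periodic extension of $w$ that is odd about $\alpha$. For $\xi>0$ we have $\cF_I^0w(x,\xi)=(E_\xi*\tilde w)(x)$ and $\cF_I^0w(x,-\xi)=-(E_\xi*\tilde w)(2\alpha-x)$. Let $\tilde w_n$ be the orthonormal Fourier coefficients of $\tilde w$, with frequencies $\xi_n=n\pi/|I|$. Then
\[
\|\cF_I^0w\|^2=\sum_n|\tilde w_n|^2\int_0^\infty|\widehat{\varphi_\ell}(\xi_n-\xi)|^2d\xi .
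\]
Now $|\tilde w_n|=|\tilde w_{-n}|$, and $|\widehat{\varphi_\ell}|^2$ is even with integral one. So the sum equals $\frac12\sum|\tilde w_n|^2=\|w\|^2$.

(ii) Fix $x$ and a quadrant of $\xi$. Each term of the transform is a bounded multiple of the Fourier transform of $w$ times a window. The window is $O(\ell^{-1})$ and is supported in $|y-x|_\infty\le\ell$. Plancherel's theorem gives the first bound. Up to sign, $\partial_{x_\nu}-\ri\xi_\nu$ replaces $\varphi_\ell$ by $\varphi_\ell'$, and integration in $x$ gives the second.

(iii) Put $x=\alpha$ or $x=\beta$ in the definition.

(iv) The kernels agree where $d_j>\ell$. Extend $w|_{\Omega_j}$ by zero and apply (ii) to $(\theta-\theta(x))w$. This bounds $\cF^\bullet_\Omega(\theta w)-\theta\cF^\bullet_\Omega w$. Finally, $|\theta|\lesssim\ell$ where $d_j\le\ell$.
\end{proof}

\subsection{The local problems in phase space}

By Lemma \ref{lem:adm} and continuity, there is an absolute constant $\eta_0\in(0,1/2)$ with the following property. If $\xi$ lies in the annulus
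\[
\sA=\big\{\xi:\ \big||\xi|-k\big|\le\eta_0k\big\}
\]
and $|\xi_1|\ge|\xi_2|$, then $R_\nu=|\varrho(|\xi_\nu|)|$ satisfy \eqref{eq:adm}. If $|\xi_2|>|\xi_1|$ we exchange the coordinates, which preserves our assumptions.

Fix $f\in L^2(\Omega)$, and let $F$ be the restriction of $\cF_\Omega f$ to $\xi\in\sA$. Put $\omega=\xi/|\xi|$ and $\lambda=(|\xi|^2+k^2)/(2|\xi|)$. Let $W_j$ solve
\begin{equation}\label{eq:Wj}
(\omega\cdot\nabla-\ri\lambda)W_j=F\quad\text{in }\Omega_j\times\sA,
\end{equation}
with the reflection law of Lemma \ref{lem:transform}(iii), and define $W$ and $J$ by \eqref{eq:WJ}. On each set of four frequencies $(\pm\xi_1,\pm\xi_2)$ with $\xi_1\xi_2\ne0$, multiplication by $e^{-\ri\lambda\omega\cdot x}$ turns \eqref{eq:Wj} into \eqref{eq:transport}. It changes each reflection coefficient by a unimodular factor that is constant along the interface. So the results of \S\ref{sec:transport} apply to each such set, with uniform constants.

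Let $\Omega_j^+$ be the set of points of $\Omega$ within distance one of $\Omega_j$. We write $X\approx Y$ if $\|X-Y\|\lesssim k^{-1/6}\|f\|_{\Omega_j^+}$ in $L^2(dx\,d\xi)$. The sets $\Omega_j^+$ have bounded overlap, so these errors are square-summable in $j$, with total $O(k^{-1/6})\|f\|$.

\begin{lemma}\label{lem:phase}
The local solutions $w_j=w_j(f)$ satisfy
\begin{enumerate}
\item[(a)] $k\cF_jw_j\approx k\cF_j^0w_j$;
\item[(b)] $k\cF_jw_j\approx0$ for $\xi\notin\sA$;
\item[(c)] $-2\ri|\xi|\,d_j\cF_jw_j\approx d_jW_j$ for $\xi\in\sA$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof $\|f\|$ means $\|f\|_{\Omega_j^+}$. By Lemma \ref{lem:rect}, the norms of $kw_j$ and $\nabla w_j$, on $\Omega_j$ and on $\partial\Omega_j$, are $\lesssim\|f\|$.

(a) Let $\Sigma_\nu$ be the part of $\Omega_j$ within distance $\ell$ of the two sides normal to the $\nu$th axis. Use \eqref{eq:rellich} with a single non-zero component $Z_\nu$, chosen so that $|Z_\nu|\lesssim1$, $0\le Z_\nu'\le\ell^{-1}$, $|Z_\nu''|\lesssim\ell^{-2}$, and $Z'_\nu=\ell^{-1}$ on $\Sigma_\nu$. Since $k\ell^2\ge1$, this gives
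\begin{equation}\label{eq:layer}
\|\partial_\nu w_j\|_{\Sigma_\nu}\lesssim\ell^{1/2}\|f\| .
\end{equation}
On an interval, $\cF_I-\cF_I^0$ consists of the reflected term with coefficient $1+\varrho=2\xi/(k+\xi)$. Integrating by parts in $y$ gives, for $\xi>0$,
\[
(\cF_I-\cF_I^0)w=\frac{2\ri}{k+\xi}\Big(E_\xi(x-\alpha)w(\alpha)+\int_Ie^{\ri\xi(x+y-2\alpha)}\partial_y\big(\varphi_\ell(x+y-2\alpha)w(y)\big)\,dy\Big).
\]
Negative frequencies are symmetric. Using this in each variable, with Plancherel's theorem, we get
\[
k\|(\cF_j-\cF_j^0)w_j\|\lesssim k^{1/2}\|w_j\|_{\partial\Omega_j}+\ell^{-1}\|w_j\|+\sum_\nu\|\partial_\nu w_j\|_{\Sigma_\nu}.
\]
By \eqref{eq:layer}, this is $\lesssim k^{-1/6}\|f\|$.

(b) Suppose that $w\in H^2(I)$ satisfies the homogeneous impedance condition. Integrate by parts twice and use $\xi(1-\varrho)=k(1+\varrho)$. For $\xi>0$ this gives
\[
\cF_I(-w'')=-\partial_x^2\cF_Iw+(1-\varrho(\xi))\,\varphi_\ell'(x-\alpha)\,e^{\ri\xi(x-\alpha)}w(\alpha).
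\]
Since $\|1-\varrho\|_{L^2(0,\infty)}=2k^{1/2}$, the last term has norm $\lesssim k^{1/2}\ell^{-1}|w(\alpha)|$. Negative frequencies are again symmetric. Moreover $-\partial_x^2=-2\ri\xi\partial_x-\xi^2-(\partial_x-\ri\xi)^2$. Applying this in each variable, and using Lemma \ref{lem:transform}(ii), we find
\begin{equation}\label{eq:intertwine}
\big\|(-2\ri\xi\cdot\nabla-|\xi|^2-k^2)\cF_jw_j-\cF_jf\big\|\lesssim\ell^{-2}\|w_j\|+k^{1/2}\ell^{-1}\|w_j\|_{\partial\Omega_j}\lesssim k^{-1/6}\|f\| .
\end{equation}
The operator on the left equals $|\xi|^2-k^2-2\ri\xi\cdot(\nabla-\ri\xi)$. Outside $\sA$ we have $\big||\xi|^2-k^2\big|\gtrsim k(k+|\xi|)$. So the norm of $k\cF_jw_j$ there is $\lesssim k^{-1}\|f\|+\ell^{-1}\|w_j\|$, which proves (b).

(c) The operator in \eqref{eq:intertwine} also equals $-2\ri|\xi|(\omega\cdot\nabla-\ri\lambda)$. Thus $-2\ri|\xi|\cF_jw_j-W_j$ satisfies the reflection law, and it solves \eqref{eq:Wj} with a source that is $\approx\cF_jf-F$. By Lemma \ref{lem:transform}, $\cF_jf-F$ has norm $\lesssim\|f\|$ and is supported where $d_j\le\ell$. It therefore suffices to show that
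\begin{equation}\label{eq:thin}
\|d_j\cS_jG\|\lesssim\ell^{1/2}\|G\|
\end{equation}
whenever $G$ is supported in the layer of width $\ell$ along one interior side of $\Omega_j$.

Let $d\ge d_j$ be the distance from $x$ to that side, and let $c_\nu$ be the speed normal to it. The backward trajectory from $x$ visits the layer during time intervals of length at most $2\ell/c_\nu$. The $n$th visit, for $n\ge0$, starts no earlier than $(d-\ell+n)/c_\nu$. If $d\ge2\ell$, the integral of $e^{-ct}$ over these visits is $\lesssim(\ell/c_\nu)e^{-cd/(2c_\nu)}\lesssim\ell/d$. If $d<2\ell$ it is $\lesssim1$. Since $d\le\Lambda$, the Cauchy--Schwarz inequality in \eqref{eq:billiard} gives
\[
|d_j\cS_jG|^2\lesssim\ell\int_0^\infty e^{-ct}|G(x_t,\omega_t)|^2dt .
\]
Integrating over $\Omega_j\times\Theta$ proves \eqref{eq:thin}. The bound is uniform up to grazing incidence.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pde} for constant wavenumber}

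Extend $W_j$ by zero to $\xi\notin\sA$. Any $\theta$ as in Lemma \ref{lem:transform}(iv) satisfies $|\theta|\lesssim d_j$, so Lemma \ref{lem:phase} gives
\begin{equation}\label{eq:theta}
k\cF_\Omega^0(\theta w_j)\approx\frac{\ri k}{2|\xi|}\,\theta W_j .
\end{equation}
The function $\partial_\nu\chi_j$ is such a $\theta$, and it is $O(\ell)$ on $\Sigma_\nu$ because $\partial_n\chi_j=0$ on all of $\partial\Omega_j$. Outside $\Sigma_\nu$ we have $\cF_j^\bullet\partial_\nu w_j=\partial_{x_\nu}\cF_j^\bullet w_j\approx\ri\xi_\nu\cF_j^\bullet w_j$. Hence, for $\xi\in\sA$,
\[
\cF_\Omega^\bullet(2\partial_\nu\chi_j\,\partial_\nu w_j)\approx2\ri\xi_\nu\,\partial_\nu\chi_j\,\cF_j^\bullet w_j\approx-\omega_\nu\,\partial_\nu\chi_j\,W_j .
\]
The terms $w_j\Delta\chi_j$ contribute $O(k^{-1})\|f\|$ to $\cK f$. Summing over $\nu$ and $j$, we obtain for both transforms
\begin{equation}\label{eq:KJ}
\|\cF_\Omega^\bullet\cK f-J\|_{\Omega\times\sA}\lesssim k^{-1/6}\|f\| .
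\end{equation}

Put $r=f-z\cK f$. By \eqref{eq:KJ} for $\cF_\Omega$, we have $\|F-zJ\|\lesssim\|r\|+k^{-1/6}\|f\|$. Next use the isometry $\cF_\Omega^0$, together with \eqref{eq:theta} for $\theta=\chi_j$ and \eqref{eq:KJ} for $\cF^0_\Omega$, and then apply Theorem \ref{thm:transport}. This gives
\begin{equation}\label{eq:almost}
\begin{split}
k\Im(\cB^{-1}f,\cK f)&=\int_{\Omega\times\sA}\frac k{2|\xi|}\Re(W\overline J)\,dx\,d\xi+O(k^{-1/6})\|f\|^2\\
&\ge c\|\bW\|^2-C\|r\|^2-Ck^{-1/6}\|f\|^2 .
\end{split}
\end{equation}

It remains to bound $f$ in terms of $\bW$. Testing the local equation with $d_j^2w_j$ and taking real parts gives
\[
\|d_j\nabla w_j\|^2\le k^2\|d_jw_j\|^2+Ck^{-1}\|f\|_{\Omega_j}^2 .
\]
By \eqref{eq:theta} with $\theta=d_j$, we have $k\|d_jw_j\|\lesssim\|W_j\|+k^{-1/6}\|f\|_{\Omega_j^+}$. Since $|\nabla\chi_j|\lesssim d_j$, it follows that
\[
\|f\|\le\|r\|+\|\cK f\|\lesssim\|r\|+\|\bW\|+k^{-1/6}\|f\| .
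\]
Inserting this in \eqref{eq:almost} proves the theorem for all sufficiently large $k$. The threshold does not depend on the number of subdomains.\qed

\subsection{Proof of Theorem \ref{thm:pde} for variable wavenumber}\label{sec:variable}

We freeze the coefficient. Choose real functions $\theta_\alpha$ on $\Omega$ with $\sum_\alpha\theta_\alpha^2=1$ and $|\nabla\theta_\alpha|\lesssim\eta^{1/2}$. Their supports have diameter $\lesssim\eta^{-1/2}$, and each subdomain meets boundedly many of them. Let $k_\alpha$ be a value of $\kappa$ on the support of $\theta_\alpha$, and let $\cK_\alpha$ and $\cB_\alpha^{-1}$ be the operators for $\kappa\equiv k_\alpha$.

Suppose that $\Omega_j$ meets the support of $\theta_\alpha$, and fix $x_j\in\Omega_j$. On $\Omega_j$, both $\kappa-k_\alpha$ and $\theta_\alpha-\theta_\alpha(x_j)$ are $O(\eta^{1/2})$. By Lemma \ref{lem:local}, the local solution with wavenumber $k_\alpha$ and data $\theta_\alpha f$ differs from $\theta_\alpha(x_j)w_j(f)$ by $O(\eta^{1/2})\|f\|_{\Omega_j}$ in $\|\cdot\|_{1,k}$. Hence
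\[
\sum_\alpha\Big(\|\cK_\alpha(\theta_\alpha f)-\theta_\alpha\cK f\|^2+k^2\|\cB_\alpha^{-1}(\theta_\alpha f)-\theta_\alpha\cB^{-1}f\|^2\Big)\lesssim\eta\|f\|^2 .
\]
Apply the constant-coefficient inequality to $\theta_\alpha f$, multiply by $k/k_\alpha\in[1/\Lambda,1]$, and sum over $\alpha$. This gives the required inequality with an error $O(\eta^{1/2})\|f\|^2$, which is absorbed for small $\eta$.\qed

\section{The G{\aa}rding inequality at the discrete level}\label{sec:fem}

We now prove Theorem \ref{thm:garding}. The difference $\cK_hf-\cK f$ need not be small in $L^2$, but we show that it is small in the seminorm $[\,\cdot\,]$. Put $\epsilon=\eta^{1/2}$.

\begin{lemma}\label{lem:fem}
Let $\delta=1$ and let Assumptions \ref{ass:geom}--\ref{ass:res} hold with $\eta$ sufficiently small. For $f\in V_h$, put $v_h=\cB_h^{-1}f$ and $g=\cK_hf-\cK f$. Then
\[
\|\cK_hf\|\lesssim[f]+\epsilon\|f\|,\qquad\|v_h-\cB^{-1}f\|_{1,k}+[g]\lesssim\epsilon\|f\|,\qquad k|(g,v_h)|\lesssim\epsilon\|f\|^2 .
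\]
\end{lemma}

\begin{proof}
\emph{The local solves.} For $v\in V_{h,j}$, the function $\cR_{h,j}^\top v$ extends one layer of elements beyond $\Omega_j$. Scaling and the trace inequality give
\begin{equation}\label{eq:ext}
\|\cR_{h,j}^\top v\|^2_{\Omega\setminus\Omega_j}\lesssim h\|v\|_{\partial\Omega_j}^2\lesssim(h/k)\|v\|^2_{1,k,\Omega_j}.
\end{equation}
Let $f'\in L^2(\Omega)$. By \eqref{eq:ext} and Lemma \ref{lem:local}, $w_{h,j}(f')$ differs from the Galerkin approximation of $w_j(f')$ by $O((hk)^{1/2})\|f'\|_{\Omega_j^+}$. With Assumption \ref{ass:res}(ii), this gives
\begin{equation}\label{eq:localerr}
\sum_j\|w_{h,j}(f')-w_j(f')\|_{1,k}^2\lesssim\epsilon^2\|f'\|^2 .
\end{equation}

\emph{Interpolation.} For a finite-element function $v$, put $D_jv=(I-\Pi_h)(\chi_jv)$. On an element $\tau$ of diameter $h_\tau$, subtracting a constant from $\chi_j$ does not change $D_jv$. The $H^2$ interpolation estimate and an inverse inequality therefore give
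\begin{equation}\label{eq:super}
\|D_jv\|_\tau+h_\tau^{1/2}\|D_jv\|_{\partial\tau}+h_\tau\|\nabla D_jv\|_\tau\lesssim h_\tau^2\|v\|_{H^1(\tau)} .
\end{equation}
Since $v_h-\cB^{-1}f=\sum_j\big(\chi_j(w_{h,j}-w_j)-D_jw_{h,j}\big)$, the bound on $v_h-\cB^{-1}f$ follows.

\emph{The commutator.} Let $v\in V_h$. Then $v=\sum_j\Pi_h(\chi_jv)$, and the $j$th term vanishes on $\Gamma_j$ and outside $\overline{\Omega_j}$. Hence
\[
(\cK_hf,v)=\sum_j\Big(a_j\big(w_{h,j},\Pi_h(\chi_jv)\big)-a_j\big(\Pi_h(\chi_jw_{h,j}),v\big)\Big).
\]
As $\partial_n\chi_j=0$ on $\partial\Omega_j$, we have $a_j(w,\chi_jv)-a_j(\chi_jw,v)=(2\nabla\chi_j\cdot\nabla w+w\Delta\chi_j,v)$. Consequently
\begin{equation}\label{eq:comm}
(\cK_hf,v)=(\cK f+g_1,v)+\cE(v),\qquad\cE(v):=\sum_j\big(a_j(D_jw_{h,j},v)-a_j(w_{h,j},D_jv)\big),
\end{equation}
where $g_1=\sum_j(2\nabla\chi_j\cdot\nabla+\Delta\chi_j)(w_{h,j}-w_j)$. By \eqref{eq:localerr}, $\|g_1\|\lesssim\epsilon\|f\|$. By \eqref{eq:super}, $hk\le1$ and the discrete trace inequality,
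\begin{equation}\label{eq:E}
|\cE(v)|\lesssim\sum_j\sum_{\tau\subset\overline{\Omega_j}}h_\tau\|w_{h,j}\|_{1,k,\tau}\|v\|_{1,k,\tau}.
\end{equation}

We use \eqref{eq:comm} and \eqref{eq:E} with three test functions. First take $v=\cK_hf$. The inverse inequality $h_\tau\|v\|_{1,k,\tau}\lesssim\|v\|_\tau$ and \eqref{eq:localerr} give the bound on $\|\cK_hf\|$. In particular $\|g\|\lesssim\|f\|$.

Next take $v=v_h$. Since $\|v_h\|_{1,k}\lesssim\|f\|$, we get $k|(g,v_h)|\lesssim(\epsilon+hk)\|f\|^2$.

Finally take $v=\cR_{h,j}^\top v'$ with $v'\in V_{h,j}$. By \eqref{eq:ext} and the inverse inequality, $\sum_\tau h_\tau^2\|v\|^2_{1,k,\tau}\lesssim(h/k)\|v'\|_{1,k}^2$. Lemma \ref{lem:local} then gives
\[
\|w_{h,j}(g-g_1)\|_{1,k}\lesssim(hk)^{1/2}\sum_{i:\ \Omega_i\cap\Omega_j^+\ne\emptyset}\|w_{h,i}(f)\|_{1,k}.
\]
Square, sum over $j$, and use \eqref{eq:localerr} with $f'=g-g_1$. This yields $[g-g_1]\lesssim\epsilon\|f\|$, and $[g_1]\lesssim\epsilon\|f\|$ by \eqref{eq:bounded}.
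\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:garding}]
The bounds on $\|\cK_h\|$ and $\|\cB_h^{-1}\|$ follow from Lemma \ref{lem:fem} and \eqref{eq:bounded}. Put $r=f-z\cK_hf$ and $\tilde f=f-zg$. By the same two results, $\|\cK g\|+k\|\cB^{-1}g\|\lesssim\epsilon\|f\|$. Therefore
\begin{align*}
\|\tilde f-z\cK\tilde f\|&=\|r+z^2\cK g\|\le\|r\|+C\epsilon\|f\|,\\
k(v_h,\cK_hf)&=k(\cB^{-1}f,\cK f)+O(\epsilon)\|f\|^2=k(\cB^{-1}\tilde f,\cK\tilde f)+O(\epsilon)\|f\|^2,\\
\|f\|&\le\|r\|+\|\cK_hf\|\lesssim\|r\|+[f]+\epsilon\|f\|\lesssim\|r\|+\|\tilde f\|+\epsilon\|f\| .
\end{align*}
Theorem \ref{thm:pde}, applied to $\tilde f$, now gives
\[
k\Im(v_h,\cK_hf)\ge(c-C\epsilon)\|f\|^2-C\|r\|^2 .
\]
This is \eqref{eq:garding} once $\eta$ is small enough.
\end{proof}

\begin{remark}[Other decompositions]
The restrictions to two dimensions and to a symmetric profile $\vartheta$ come from Lemma \ref{lem:slab}. Its proof uses \eqref{eq:weights}, together with the fact that only one of the two reflection coefficients can be close to one. In 3-d, a ray nearly parallel to an axis is strongly reflected by two families of interfaces. We do not know whether Theorem \ref{thm:main} holds in 3-d, for non-Cartesian decompositions, or for arbitrary partitions of unity.
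\end{remark}

\end{document}
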